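\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{When hybrid contraction survives noise:\\ random saltation matrices near periodic orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Contraction analysis of hybrid systems rests on the saltation matrix. We determine when its conclusion persists for trajectories driven by a common white noise of small amplitude $\eps$. We work near a periodic orbit of a time-periodic system whose events are isolated, transverse, and of four types that include resets, switching surfaces and mechanical impacts. The saltation matrix governs separations much larger than $\eps^2$. Much smaller separations are instead multiplied by an explicit random matrix, except at impacts excited by the noise, where they obey a square-root law. We prove that local contraction in small moments, uniformly in $\eps$, holds if and only if there is no such impact and both the Floquet exponent and the Lyapunov exponent of the random matrices are negative. The optimal rate is the larger of the two. If a stable orbit has a positive random exponent or such an impact, then under further nondegeneracy conditions the separation is of exact order $\eps^2$, in probability, up to exponentially long times. This occurs for orbits with arbitrarily negative Floquet exponent, and for every linearly stable, non-grazing periodic motion of a ball bouncing on a vibrating table with positive restitution.
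\end{abstract}

\section{Introduction}

Two copies of a contractive system that receive the same input forget their initial conditions~\cite{LS}. This property underlies entrainment, synchronization and observer design. In smooth systems it tolerates noise~\cite{PTS}, because weak noise changes the variational equation only slightly.

Burden, Libby and Coogan~\cite{BLC} extended contraction analysis to hybrid systems. They require a negative matrix measure in each mode and a nonexpansive \emph{saltation matrix} $\Xi$ at each guard; related conditions for switching surfaces appear in~\cite{FHB}. The saltation matrix~\cite{AG} is the standard linearization of an event~\cite{KPZJ}, and it is also used for hybrid systems driven by Brownian motion~\cite{SJYYC}. It is therefore natural to expect these conditions to guarantee that a hybrid system forgets its initial condition when its input is slightly noisy. We show that they do not, and we find the condition that does.

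The closest result we know is due to Holberg and Salvi~\cite{HS}. They prove that the saltation formula remains valid for stochastic differential equations when the noise is tangent to the guard and commutes with the reset. The first hypothesis fails for a relay whose state is noisy, and the second fails for a bouncing ball with a noisy force. For discontinuous drifts without resets, the derivative of the flow at a fixed noise level has been expressed through local times~\cite{AP}. Stochastic discontinuity maps~\cite{SK,SP} describe how noise at an event perturbs a single trajectory. Our subject is the distance between two trajectories, at all small scales and over long times.

We work near a periodic orbit with isolated, transverse events of the four types in Assumption~\ref{as:types}. Resets and noise coefficients may be nonlinear, and modes may have different dimensions. The mechanism is as follows. Two trajectories at distance $\delta$ meet a guard at different times. If the drift carries the second one to the guard, the delay is of order $\delta$, and during this delay noise of amplitude $\eps$ moves the state by $\eps\sqrt\delta$. Noise therefore dominates the event when $\delta\ll\eps^2$. Converging trajectories must enter this range, however small $\eps$ is.

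Proposition~\ref{pr:event} in Section~\ref{sec:pre} identifies the event laws in that range. They do not approach the saltation matrix as $\eps\to0$. Theorem~\ref{th:main} in Section~\ref{sec:main} gives a necessary and sufficient condition for local contraction that is uniform in $\eps$, together with the optimal rate. Theorem~\ref{th:scale} shows that a stable orbit always contracts down to the scale $\eps^2$ and, under nondegeneracy conditions, that a positive random exponent or an impact stops it there. Section~\ref{sec:app} treats relays and impact oscillators, and Section~\ref{sec:nec} proves the necessity statements.

\section{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an induced norm, and $\mu$ for a matrix measure. The process $W$ is a standard Brownian motion in $\Rb^m$, $\xi$ is a standard normal vector in $\Rb^m$, and $\Rightarrow$ denotes convergence in law. Positive constants $c,C,\alpha$ may change from line to line. They depend neither on $\eps$, which is always sufficiently small, nor on the initial states. Standard stochastic calculus is taken from~\cite{RY}.

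\section{Preliminaries}\label{sec:pre}

\subsection{Hybrid system components}

The system has finitely many modes. In mode $j$ the state lies in $\Rb^{n_j}$ and obeys the It\^o equation
\begin{equation}\label{eq:sde}
dX=F_j(t,X)\,dt+\eps\,\sigma_j(t,X)\,dW .
\end{equation}
When the state reaches a guard, a reset map sends it to its next mode.

\begin{assum}[reference orbit]\label{as:orbit}
All data are $C^\infty$ and $T$-periodic in $t$. For $\eps=0$ there is a $T$-periodic trajectory $\gamma$ with $k\ge1$ events per period, at times $t_1<t_2<\cdots$. Near each event the guard is a single hypersurface $\{g(t,x)=0\}$, with $D_xg\ne0$ and $g>0$ before the event, and the reset is a smooth map $R(t,x)$. With $F^\mp,\sigma^\mp$ denoting the coefficients before and after the event,
\[
b:=-(D_tg+D_xg\,F^-)>0\quad\text{at the event.}
\]
The closure of each arc of $\gamma$ meets the guards of its mode only at its final point, and at its initial point if it follows a switching event as defined below.
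\end{assum}

Near an event define
\[
a=D_xg\,\sigma^-,\qquad S=D_xR\,\sigma^--\sigma^+\circ R,\qquad f=D_tR+D_xR\,F^--F^+\circ R .
\]
The row vector $a$ is the noise across the guard. The matrix $S$ and the vector $f$ measure the failure of the reset to commute with the noise and with the drift. Unless stated otherwise, they are evaluated at the event of $\gamma$. The saltation matrix is
\begin{equation}\label{eq:Xi}
\Xi=D_xR+f\,D_xg/b .
\end{equation}

\begin{assum}[event types]\label{as:types}
Each event is one of the following.
\begin{itemize}
\item A \emph{quiet reset}: near the event, $a\equiv0$, and $S\equiv0$ on the guard.
\item An \emph{impact}: $a\equiv0$ near the event, and $S\ne0$.
\item A \emph{noisy reset}: $a\ne0$.
\item A \emph{switching event}: $a\ne0$, $R$ is the identity, $\sigma^+=\sigma^-$, the drift is $F^-$ on $\{g>0\}$ and $F^+$ on $\{g\le0\}$, and $b^+:=-(D_tg+D_xg\,F^+)>0$.
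\end{itemize}
In the first three types the reset is executed once, on first arrival at the guard. In the fourth, the noise may carry the state back and forth across it.
\end{assum}

\begin{rem}[coverage]
The only resets omitted are those at which $a$ or $S$ vanishes without vanishing identically. Quiet resets satisfy the two hypotheses of~\cite{HS} mentioned above. A mechanical collision with positive restitution is an impact in our sense when the noise accelerates the contact point (Section~\ref{sec:app}).
\end{rem}

Fix sampling times $s_n$ with $s_{n-1}<t_n<s_n$ and $s_{n+k}=s_n+T$. Let $\Phi_n^-$ and $\Phi_n^+$ be the transition matrices of $\dot v=D_xF(t,\gamma(t))v$ on $[s_{n-1},t_n]$ and $[t_n,s_n]$. Put
\[
M_n=\Phi_n^+\,\Xi_n\,\Phi_n^-,\qquad \Lambda_0=\lim_{n\to\infty}\frac1n\log\|M_n\cdots M_1\| .
\]
This is the Floquet exponent per event. Limits defining exponents are taken along multiples of $k$, and the value $-\infty$ is allowed.

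\subsection{Trajectories near the orbit}

Near $\gamma$, solutions exist strongly and are pathwise unique. At switching events this follows, after adjoining time to the state, from the result of~\cite{LSz} for drifts that are Lipschitz on either side of a smooth hypersurface to which the noise is not tangent.

Let $X,Y$ be two solutions driven by the same $W$, and put $v_n=Y(s_n)-X(s_n)$. Prolong each arc of $\gamma$ slightly by its own vector field, and compare each solution with the arc corresponding to the events it has passed. Let $\zeta_\rho$ be the first time that $X$ or $Y$ is at distance at least $\rho$ from its arc. Before $\zeta_\rho$, transversality confines event $n$ to within $C\rho$ of $t_n$. Both solutions are thus in the same mode at sampling times, where $|v_n|$ is comparable to the intrinsic distance of~\cite{BLC}. For real $p$ we write
\[
\E_\rho|v_n|^p=\E\big[\,|v_n|^p\,;\ \zeta_\rho>s_n\big].
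\]
We fix a small radius $\rho_0$ and set $\zeta=\zeta_{\rho_0}$. All other radii satisfy $\rho\le\rho_0$, so that $\E_\rho\le\E_{\rho_0}$.

\begin{prop}[tracking]\label{pr:track}
Fix $\rho$.
(a) If $\eps\to0$ and the initial states tend to $\gamma(s_0)$, then $\Pb(\zeta_\rho\le s_n)\to0$ for each $n$.
(b) If $\Lambda_0<0$, then $\Pb(\zeta_\rho\le s_n)\le Cn\,e^{-c/\eps^2}$ for all $n$ and all initial states in some neighborhood of $\gamma(s_0)$.
\end{prop}

\begin{proof}
Suppose that on $[s_{n-1},s_n]$ the martingale parts of $X$ and $g(t,X)$, stopped at $\zeta$, oscillate by at most $\kappa$. This fails with probability at most $Ce^{-c\kappa^2/\eps^2}$.

Compare $X$ with the noise-free solution from the same state. By Gronwall's inequality they are $O(\kappa)$ apart until one meets the guard. By transversality the other meets it within time $O(\kappa)$. At a switching event $g(t,X)$ has drift at most $-c$ on both sides, so all recrossings also occur within time $O(\kappa)$. Gronwall's inequality then applies again. Hence $X(s_n)$ is within $C\kappa$ of the noise-free solution, and $X$ stays within $C(\kappa+|X(s_{n-1})-\gamma(s_{n-1})|)$ of its arc. This proves (a).

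The noise-free period map is $C^1$ with derivative $M_k\cdots M_1$ at $\gamma(s_0)$~\cite{AG}. If $\Lambda_0<0$, it is a strict contraction on small balls of a suitable norm. Such a ball remains invariant under errors $C\kappa$ when $\kappa$ is small, and a union bound gives (b).
\end{proof}

\subsection{Random saltation matrices}

For an event that is not an impact, define
\begin{equation}\label{eq:Z}
Z=\begin{cases}
\Xi&\text{at a quiet reset},\\[3pt]
D_xR-\dfrac{S\xi\,D_xg}{a\xi}&\text{at a noisy reset},\\[9pt]
\exp(\ell\,f\,D_xg)&\text{at a switching event},
\end{cases}
\end{equation}
where $\ell$ is exponentially distributed with mean $1/b^+$. The second line is the time-invariant saltation formula with the drifts $F^\pm$ replaced by $\sigma^\pm\xi$. Its entries are Cauchy variables or constants, and it does not involve the drift.

Take independent $Z_n$ for successive events and set $A_n=\Phi_n^+Z_n\Phi_n^-$. Then $\E\|A_n\|^p<\infty$ for small $p>0$. If there are no impacts, subadditivity gives the exponent
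\[
\Lambda=\lim_{n\to\infty}\frac1n\E\log\|A_n\cdots A_1\| .
\]

Call an event \emph{regular} if $\Xi$ is invertible and, at a noisy reset, $Z$ is almost surely invertible and not almost surely equal to $\Xi$. An \emph{approaching sequence with scale $d$ and direction $u$} is a sequence along which $\eps\to0$, $d\to0$, both initial states tend to the point of $\gamma$, and their difference $v$ satisfies $v/d\to u$. We allow $u=0$.

\begin{prop}[one event]\label{pr:event}
Start $X,Y$ at time $s_{n-1}$, and write $v=v_{n-1}$, $v^+=v_n$. There is $p_0>0$ such that the following hold for $0<p\le p_0$.
\begin{itemize}
\item[(a)] $\E_{\rho_0}|v^+|^p\le C(|v|^p+\eps^{2p})$. The term $\eps^{2p}$ can be dropped unless the event is an impact.
\item[(b)] Along an approaching sequence with $\liminf d/\eps^2>0$, we have $\liminf\Pb(|v^+/d-M_nu|<\eta)>0$ for each $\eta>0$. This probability tends to $1$ if $d/\eps^2\to\infty$.
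\item[(c)] Along an approaching sequence with $d/\eps^2\to0$, we have $v^+/d\Rightarrow A_nu$ unless the event is an impact. At an impact, $|v^+|/d\to\infty$ in probability if $D_xg\,\Phi_n^-u\ne0$. For any $u$, vague limits of the laws of $v^+/d$ at an impact give no mass to a subspace that does not contain $M_nu$.
\item[(d)] If the event is regular and $v\neq0$, then $\E_{\rho_0}|v^+|^{-p}\le C|v|^{-p}$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 0: reduction to the guard.} While $X$ and $Y$ obey the same smooth equation, their difference satisfies
\begin{equation}\label{eq:lin}
dv=J_tv\,dt+\eps\sum\nolimits_iJ^i_tv\,dW^i
\end{equation}
with bounded adapted matrices. Thus $\log|v|$ has bounded drift and diffusion coefficients, and the factor by which $|v|$ changes has bounded moments of every real order. Along an approaching sequence, $J_t$ tends to $D_xF(t,\gamma(t))$ by Proposition~\ref{pr:track}(a), so \eqref{eq:lin} produces the factors $\Phi_n^\pm$ in the limit.

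By the strong Markov property we may therefore omit these factors and start at the first time $\tau$ at which one solution meets the guard. Exchanging $X$ and $Y$ changes the signs of $v$ and $v^+$, so we assume that this solution is $X$. We measure time from $\tau$ and put
\[
\delta=g(\tau,Y)\in[0,C|v|],\qquad z=\delta/\eps^2 .
\]
Steps 1--4 treat the three reset types, and Step 5 treats switching.

\emph{Step 1: part (a).} Let $\theta$ be the time until $Y$ meets the guard. For $t\le\theta$ put $G_t=g(\tau+t,Y)$ and $V_t=R(\tau+t,Y)-X$. Then $v^+=V_\theta$. Also $\delta=\bar gv$ and $V_0=\bar Rv$, where $\bar g,\bar R$ are the averages of $D_xg,D_xR$ over the segment joining the two states before reset. It\^o's formula gives
\begin{equation}\label{eq:GV}
dG=\beta_t\,dt+\eps a_t\,dW,\qquad dV=f_t\,dt+\eps S_t\,dW .
\end{equation}
The coefficients are smooth functions of $q=(t,X,Y)$. Before $\zeta$ they differ from $(-b,a,f,S)$ by $O(\rho_0+\eps^2)$. We modify them, and the equation for $q$, outside the tube so that this holds everywhere, all coefficients have bounded derivatives, and $a_t\equiv0$ if $a\equiv0$. Nothing changes before $\zeta$.

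Optional stopping gives $\E\theta\le C\delta$, whence
\begin{equation}\label{eq:m1}
\E|V_\theta-V_0|\le C(\delta+\eps\sqrt\delta).
\end{equation}
This proves the first bound in (a).

At a noisy reset, $G_{t\wedge\theta}$ is a nonnegative supermartingale. Hence $\Pb(\sup G>y)\le\delta/y$ and $\E\sup G^{1/2}\le2\delta^{1/2}$. The martingale part of $G$ is bounded by $\sup G+\delta+C\theta$, and its bracket is at least $c\eps^2\theta$. The Burkholder--Davis--Gundy inequalities give first $\E(\eps^2\theta)^{1/4}\le C\delta^{1/2}$ and then
\begin{equation}\label{eq:m2}
\E|V_\theta-V_0|^{1/2}\le C\delta^{1/2}.
\end{equation}

At a quiet reset, $c\delta\le\theta\le C\delta$ and $G\le\delta$. Since $S$ vanishes on the guard, $|S_t|\le C(|V_t|+\delta)$ before $\zeta$. Gronwall's inequality gives
\begin{equation}\label{eq:m3}
\E\Big|\eps\int_0^{\theta\wedge\zeta}S_t\,dW\Big|^2\le C\eps^2|v|^2\delta .
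\end{equation}
This completes (a).

\emph{Step 2: part (b).} Fix a large $K$ and a small $\eta$, and let
\begin{equation}\label{eq:Om}
\Omega=\Big\{\eps\sup_{t\le Kd}|W_t|\le\eta d\Big\}.
\end{equation}
By Brownian scaling, $\Pb(\Omega)$ is bounded below, and it tends to $1$ if $d/\eps^2\to\infty$. On $[0,Kd]$, freezing the coefficients at the event changes each stochastic integral by $o(\eps\sqrt d)=o(d)$ in probability. So on $\Omega$, outside an event of vanishing probability, $G_t=\delta-bt+O(\eta d)$. Hence $\theta=\delta/b+O(\eta d)$ and $V_\theta=\Xi v+O(\eta d)$, with constants independent of $K$.

\emph{Step 3: part (c).} If $a\equiv0$, then $\theta=(1+o(1))\delta/b$ in probability. For a quiet reset, \eqref{eq:m3} gives the claim. For an impact, freezing $S_t$ gives the square-root law
\begin{equation}\label{eq:sqrt}
v^+=\Xi v+o(d)+\eps\sqrt{\delta/b}\,\big(S\xi+o(1)\big),
\end{equation}
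with $\xi$ independent of the past at $\tau$. Along a subsequence, $\eps\sqrt{\delta/b}/d$ converges in law to some $\chi\in[0,\infty]$ independent of $\xi$. If $D_xg\,u\ne0$, then $\delta$ is of order $d$ and $\chi=\infty$. In general the vague limit is the law of $\Xi u+\chi S\xi$ on $\{\chi<\infty\}$. A Gaussian law gives no mass to a subspace that does not contain its mean, which proves the claim.

For a noisy reset, measure time, $G$ and $V$ in units of $\eps^2$. This removes the factor $\eps$ from \eqref{eq:GV} and makes the drift and diffusion coefficients of $q$ of size $O(\eps^2)$. For later use, consider any initial level $G_0=r\le1$ and any $V_0$.

Change time by $dt'=|a_t|^2dt$. Rotate the Brownian motion by a smooth orthogonal matrix $O(q)$ whose first row is $a_t/|a_t|$, and absorb the drift of $G$ into the first coordinate. We obtain $G_t=r+B^1_t$ and
\begin{equation}\label{eq:nf}
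dV=\tilde f\,dt+\tilde S\,dB,\qquad
\tilde S=\frac{S_tO^\top}{|a_t|},\qquad
\tilde f=\frac{f_t-\beta_tS_ta_t^\top/|a_t|^2}{|a_t|^2},
\end{equation}
where $B$ is a Brownian motion with bounded drift. Put $t_*=r^{5/3}$. By Girsanov's theorem and Pinsker's inequality, treating $B$ as a standard Brownian motion on $[0,t_*]$ changes probabilities by at most $Cr^{5/6}$. We do so. Then $\theta$ is the hitting time of $-r$ by $B^1$, and $\Pb(\theta>t_*)\le r^{1/6}$.

Applying It\^o's formula to $\tilde f$ and $\tilde S$ gives $V_t=P_t+E_t$, where
\begin{equation}\label{eq:taylor}
P_t=V_0+\tilde S_0B_t+\tilde f_0t+\sum_{i,l}c_{il}\int_0^tB^i\,dB^l,\qquad
|c_{il}|\le C\eps^2,\qquad \E\sup_{t\le t_*}|E_t|^2\le Ct_*^3 .
\end{equation}
The supremum over $[0,t_*]$ of the last two terms of $P_t$ has $L^2$ norm at most $Ct_*$. By Chebyshev's inequality, outside probability $Cr^{1/6}$,
\begin{equation}\label{eq:approx}
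|V_\theta-P_\theta|\le r^{9/4},\qquad |V_\theta-V_0-\tilde S_0B_\theta|\le2r^{3/2}.
\end{equation}
Since $\theta$ has the law of $r^2/\xi_1^2$, the exit point $B_\theta$ has the law of $-r\xi/\xi_1$. Take $r=z$ and return to the original units. Up to an error $Cz^{1/6}$ in probabilities, $v^+$ is within $2\delta\sqrt z$ of a vector distributed as $\bar Zv$, where
\begin{equation}\label{eq:Zbar}
\bar Z=\bar R-\frac{S_0\xi\,\bar g}{a_0\xi}.
\end{equation}
Along the approaching sequence $z\to0$ and $\bar Z\to Z$ almost surely. This proves (c).

\emph{Step 4: part (d).} It suffices to show that $\Pb(|V_\theta|\le\eta|v|)\le C\eta^\alpha$ for small $\eta$, counting only outcomes before $\zeta$. Put $\Delta=\delta+\eps\sqrt\delta$ at an impact and $\Delta=\delta$ otherwise.

Suppose first that $\Delta\le\eta^{1/2}|v|$. Then $V_0=\Xi v-f\delta/b+O(\rho_0|v|)$ has norm at least $c|v|$. By \eqref{eq:m1}--\eqref{eq:m3}, $\E(|V_\theta-V_0|/|v|)^{1/2}\le C\eta^{1/8}$, and Markov's inequality gives the bound. Otherwise $\eta|v|\le\eta^{1/2}\Delta$. After renaming $\eta$, it remains to prove
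\begin{equation}\label{eq:small}
\Pb(|V_\theta|\le\eta\Delta)\le C\eta^\alpha .
\end{equation}

\emph{Any reset with $z\ge\eta^{-1/2}$.} The process $V+fG/b$ starts at $\Xi v+O(\rho_0|v|)$, ends at $V_\theta$, and has drift $O(\rho_0+\eps^2)$. Also $\theta\le C(\delta+|\eps\int_0^\theta a_t\,dW|)$. So $|V_\theta-\Xi v|$ is at most $O(\rho_0+\eps^2)|v|$ plus a term with second moment at most $C\eps^2\delta$. Since $\Xi$ is invertible and $\rho_0$ is small, $\Pb(|V_\theta|\le c|v|)\le C/z\le C\eta^{1/2}$. Here $\Delta\le C|v|$, so \eqref{eq:small} follows. From now on $z\le\eta^{-1/2}$.

\emph{Quiet resets.} If $(t',x')$ is tangent to the guard, then \eqref{eq:Xi} gives
\[
\Xi(x'-F^-t')=D_tR\,t'+D_xR\,x'-F^+t' .
\]
Since $\Xi$ is invertible and $b\neq0$, the map $(t,x)\mapsto(t,R(t,x))$ takes the guard locally onto a regular hypersurface $\{h=0\}$ transverse to $(1,F^+)$. The columns of $\sigma^+$ are tangent to it, because $a$ and $S$ vanish on the guard. Thus $H=h(t,X)$ starts at $0$ and satisfies $dH=\beta'_t\,dt+\eps He_t\,dW$, with $e_t$ bounded and $\beta'_t\ge c$ after a choice of sign.

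Let $\mathcal E$ be the stochastic exponential of $\eps\int e_t\,dW$. Variation of constants gives
\[
C|V_\theta|\ge H_\theta\ge c\,\delta\inf_{t\le\theta}\mathcal E_\theta/\mathcal E_t .
\]
The infimum has bounded negative moments, which proves \eqref{eq:small}.

\emph{Impacts.} Here and in the next case we freeze the coefficients shortly before the terminal time, a device borrowed from~\cite{FP}. Use units of $\eps^2$, and restart when $G$ reaches $r=\eta^{1/2}\min(1,z)$. The remaining time satisfies $\theta\le Cr$ and $\E|\theta-\theta_0|\le Cr^{3/2}$, where $\theta_0=r/|\beta_0|$. Hence $\E|V_\theta-V_0-S_0W_{\theta_0}|\le Cr^{3/4}$. Markov's inequality at level $r^{5/8}$ and the bound on a Gaussian density give
\[
\Pb(|V_\theta|\le y)\le C(y/\sqrt r+r^{1/8}).
\]
For $y=\eta(z+\sqrt z)$ we have $y/\sqrt r\le2\eta^{1/4}$, which proves \eqref{eq:small}.

\emph{Noisy resets with $z\le\eta^{1/2}$.} The formula for a rank-one update gives $\det\bar Z=w\xi/(a_0\xi)$ for a row vector $w$ that depends continuously on the coefficients in \eqref{eq:Zbar}. By regularity, $|w|\ge c$. Also $\|\bar Z\|\le C|\xi|/|a_0\xi|$. Cramer's rule therefore gives $\E\|\bar Z^{-1}\|^\alpha\le C$ for a small $\alpha$. By Step 3, the probability in \eqref{eq:small} is at most $C(\eta+\sqrt z)^\alpha+Cz^{1/6}$, as required.

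\emph{Noisy resets with $\eta^{1/2}\le z\le\eta^{-1/2}$.} Use units of $\eps^2$, and restart at $r=(\eta z)^{4/9}\le\min(z,\eta^{2/9})$. The event in \eqref{eq:small} becomes $|V_\theta|\le r^{9/4}$. By \eqref{eq:approx} it suffices to prove
\begin{equation}\label{eq:P}
\Pb(|P_\theta|\le2r^{9/4})\le Cr^{1/16}.
\end{equation}

Comparing \eqref{eq:Xi} and \eqref{eq:Z}, we have $Z=\Xi$ almost surely exactly when $S=-fa/b$. By \eqref{eq:nf}, this means that $\tilde f$ and columns $2,\dots,m$ of $\tilde S$ all vanish at the event. Regularity thus provides a coordinate of $V$ for which either $|\tilde f_0|\ge c$, or $|\tilde S_{0,l}|\ge c$ for some $l\ge2$. Keep only that coordinate.

Condition on the path of $B^1$, which determines $\theta$. Then $P_\theta$ is a Gaussian polynomial of degree at most two in $B^2,\dots,B^m$. Its conditional mean is
\[
V_0-r\tilde S_{0,1}+c_{11}r^2/2+(\tilde f_0-c_{11}/2)\,\theta ,
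\]
and its first-order term in $B^l$ is
\[
\int_0^\theta\big(\tilde S_{0,l}+c_{1l}B^1_t+c_{l1}(B^1_\theta-B^1_t)\big)\,dB^l_t .
\]
The density of $\theta$ is at most $C/r^2$. If $|\tilde f_0|\ge c$, the mean therefore has modulus at least $r^{17/8}$ outside probability $Cr^{1/8}$. If $|\tilde S_{0,l}|\ge c$, the first-order term has conditional variance at least $c\theta$ on $\{\sup_{t\le\theta}|B^1_t|\le1\}$, an event of probability at least $1-r$. In both cases the conditional $L^2$ norm of $P_\theta$ is at least $r^{17/8}$ outside probability $Cr^{1/8}$.

The Carbery--Wright inequality~\cite{CW} states that $\Pb(|P|\le\kappa\|P\|_{L^2})\le C\kappa^{1/2}$ for every nonzero polynomial $P$ of degree at most two in Gaussian variables. Its constant is independent of the dimension, so it extends to Wiener integrals by approximation. Taking $\kappa=2r^{1/8}$ proves \eqref{eq:P}.

\emph{Step 5: switching events.} Put $G^0=g(t,X)$, $G^1=g(t,Y)$, and $G^\chi=(1-\chi)G^0+\chi G^1$ for $\chi\in[0,1]$. Stop at $\zeta$ or at the end of a short fixed window around $t_n$. For small $\rho_0$, this window contains all crossings before $\zeta$. Each $G^\chi$ has drift at most $-c$ and diffusion coefficient between $c\eps$ and $C\eps$.

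Let $\ell^{\chi,y}_t$ be the density at level $y$ of the time spent by $G^\chi$. For a small $\kappa>0$, the drift of $\exp(\kappa G^\chi/\eps^2)$ is negative. The It\^o--Tanaka formula applied to $\min\{1,\exp(\kappa(G^\chi-y)/\eps^2)\}$ gives, at every stopping time $t$,
\begin{equation}\label{eq:pot}
\E\big[\ell^{\chi,y}_\infty-\ell^{\chi,y}_t\mid\mathcal F_t\big]\le C\min\big\{1,e^{\kappa(G^\chi_t-y)/\eps^2}\big\}.
\end{equation}
Set $L=\int_0^1\ell^{\chi,0}\,d\chi$. Iterating \eqref{eq:pot}, as in Khasminskii's lemma, gives $\E L_\infty^j\le j!\,C^j$, and the same bound for each $\ell_\infty^{\chi,y}$.

For a smooth function $\psi$ we have $\psi(G^1)-\psi(G^0)=(G^1-G^0)\int_0^1\psi'(G^\chi)\,d\chi$. Integrate in time, and let $\psi$ increase from $0$ to $1$ on an interval $[0,y]$ with $y\downarrow0$. Right continuity of local time in the level, together with the moment bounds, gives
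\[
(1_{G^1>0}-1_{G^0>0})\,dt=(G^1-G^0)\,dL .
\]
The drift in \eqref{eq:sde} is $F^++1_{g>0}f$. Consequently
\begin{equation}\label{eq:sw}
dv=J_tv\,dt+\eps\sum\nolimits_iJ^i_tv\,dW^i+f(t,Y)\,\bar g_tv\,dL ,
\end{equation}
where $J_t$ is an averaged Jacobian of the field currently used by $X$. Thus $\log|v|$ changes by at most $C+CL_\infty$ plus a martingale with bounded bracket. Since $L_\infty$ has a bounded exponential moment, (a) and (d) follow.

For (b), work on the event \eqref{eq:Om} as in Step 2. Up to time $Kd$, the process $G^0$ is positive for a total time $O(\eta d)$, and $G^1$ for a total time $\delta/b+O(\eta d)$. The difference at time $Kd$ is therefore $\Xi v+O(\eta d)$, and both processes are then below $-cKd$. By the exponential supermartingale above, each returns to zero with probability at most $\exp(-cKd/\eps^2)$. This is less than $1/4$ for large $K$, and it tends to zero if $d/\eps^2\to\infty$.

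For (c), put $U^\chi_t=\eps^{-2}G^\chi_{\eps^2t}$. By \eqref{eq:sw}, $\sup_t|U^\chi_t-U^0_t|\to0$ in probability. By \eqref{eq:pot}, the expected time spent by $U^\chi$ in $[-\eta,\eta]$ is at most $C\eta$. These processes are tight, and the occupation bound lets us pass to the limit in indicators of their signs. They therefore converge jointly to the weakly unique solution of
\[
dU=-(b\,1_{U>0}+b^+1_{U\le0})\,dt+a\,dW,\qquad U_0=0 .
\]
By Tanaka's formula their occupation densities at zero converge jointly as well. Since $U_t\to-\infty$, \eqref{eq:pot} shows that the increase of $L$ after time $\eps^2t$ is negligible for large $t$. Thus $L$ accumulates within time $o(1)$, and $L_\infty\Rightarrow\ell$, the total occupation density of $U$ at zero.

The strong Markov property makes $\ell$ exponential. The It\^o--Tanaka formula for $\min\{1,\exp(2b^+U/|a|^2)\}$ gives $0=1-b^+\E\ell$. Equation~\eqref{eq:sw} now yields the factor $\exp(\ell fD_xg)$, followed by $\Phi_n^+$.
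\end{proof}

\begin{rem}[iteration]\label{rm:iter}
Parts (a) and (d) extend to any fixed number $N$ of events by the Markov property. Parts (b) and (c) hold along every approaching sequence, hence uniformly for $u$ in compact sets. They therefore also iterate, with limits $M_N\cdots M_1u$ and, if there are no impacts, $A_N\cdots A_1u$.
\end{rem}

\section{Main result}\label{sec:main}

\begin{defn}
The orbit $\gamma$ is \emph{contractive under weak noise, with rate $\lambda<0$}, if there are $p,C,\rho,\eps_0>0$ such that
\begin{equation}\label{eq:def}
\E_\rho|v_n|^p\le Ce^{p\lambda(n-l)}|v_l|^p
\end{equation}
for all $0<\eps\le\eps_0$, all $n\ge l$, and all initial states at time $s_l$ within $\rho$ of $\gamma(s_l)$.
\end{defn}

\begin{thm}\label{th:main}
Under Assumptions~\ref{as:orbit} and~\ref{as:types}, $\gamma$ is contractive under weak noise if and only if it has no impact and
\[
\max\{\Lambda_0,\Lambda\}<0 .
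\]
In that case \eqref{eq:def} holds for every $\lambda\in(\max\{\Lambda_0,\Lambda\},0)$ and for no $\lambda<\max\{\Lambda_0,\Lambda\}$.
\end{thm}

The second theorem describes what happens when contraction fails. If all events are regular and none is an impact, let
\[
\Lambda_-=\lim_{n\to\infty}\frac1n\min_{|u|=1}\E\log|A_n\cdots A_1u| .
\]
The limit exists by superadditivity. Averaging the laws of the directions shows that $\Lambda_-$ is the growth rate associated with a stationary measure on projective space. By Furstenberg and Kifer~\cite{FK}, every such rate equals $\Lambda$ if no proper nonzero subspace is almost surely invariant under $A_k\cdots A_1$. In that case $\Lambda_-=\Lambda$.

We say that the impacts are \emph{observable} if for each $u\ne0$ there is an impact $n$ with $D_xg_n\,\Phi_n^-M_{n-1}\cdots M_1u\ne0$.

\begin{thm}\label{th:scale}
Let Assumptions~\ref{as:orbit} and~\ref{as:types} hold, and let $\Lambda_0<0$.

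(a) For each $\lambda\in(\Lambda_0,0)$ there are $p,C,\rho>0$ such that, for all small $\eps$ and all $n$,
\[
\E_\rho|v_n|^p\le C\big(e^{p\lambda n}|v_0|^p+\eps^{2p}\big).
\]

(b) Suppose also that all events are regular and that one of the following holds:
\begin{itemize}
\item[(i)] there is no impact and $\Lambda_->0$;
\item[(ii)] every event is a quiet reset or an impact, and the impacts are observable. In this case set $\Lambda_-=\infty$.
\end{itemize}
Then for each $\lambda\in(0,\Lambda_-)$ there are $p,C,\rho>0$ such that, for all small $\eps$, all $n$ and $v_0\ne0$,
\[
\E_\rho|v_n|^{-p}\le C\big(e^{-p\lambda n}|v_0|^{-p}+\eps^{-2p}\big).
\]
Consequently, for each $\eta>0$ there is $K$ such that
\begin{equation}\label{eq:tight}
\Pb\big(K^{-1}\eps^2\le|v_n|\le K\eps^2\big)\ge1-\eta
\quad\text{whenever}\quad C\big|\log(|v_0|/\eps^2)\big|\le n\le e^{c/\eps^2},
\end{equation}
for all small $\eps$ and all distinct initial states in a fixed neighborhood of $\gamma(s_0)$.
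\end{thm}

We prove sufficiency in Theorem~\ref{th:main} and Theorem~\ref{th:scale}(a) here, and the remaining statements in Section~\ref{sec:nec}. Small powers of the distance serve as Lyapunov functions, as in the study of smooth stochastic flows by Baxendale and Stroock~\cite{BS}.

\begin{lem}\label{lm:drift}
Let $\lambda>\Lambda_0$. For every large multiple $N$ of $k$ and every small $p>0$, there are $r,\rho,\eps_0>0$ such that
\begin{equation}\label{eq:drift}
\E_\rho|v_N|^p\le e^{p\lambda N}|v_0|^p
\end{equation}
whenever $\eps\le\eps_0$ and $|v_0|\ge\eps^2/r$. If instead there is no impact and $\lambda>\Lambda$, the same statement holds for $|v_0|\le r\eps^2$.
\end{lem}

\begin{proof}
In the second case, take $N$ with $\E\log\|A_N\cdots A_1\|<\lambda N$. Then $\E\|A_N\cdots A_1\|^p<e^{p\lambda N}$ for small $p<p_0$. Suppose that no $r,\rho,\eps_0$ work. We obtain an approaching sequence violating \eqref{eq:drift}, with $d=|v_0|$, $|u|=1$ and $d/\eps^2\to0$. Proposition~\ref{pr:event}(a) gives uniform integrability. By Remark~\ref{rm:iter},
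\[
\E_{\rho_0}|v_N/d|^p\to\E|A_N\cdots A_1u|^p<e^{p\lambda N},
\]
a contradiction. The first case is the same, with $d/\eps^2\to\infty$ and $M_n$ in place of $A_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scale}(a)]
Use Lemma~\ref{lm:drift} when $|v_0|\ge\eps^2/r$ and Proposition~\ref{pr:event}(a) otherwise. This gives $\E_\rho|v_N|^p\le e^{p\lambda N}|v_0|^p+C\eps^{2p}$. Iterate, and use Proposition~\ref{pr:event}(a) for the remaining events.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{th:main}]
By relabeling we may take $l=0$ in \eqref{eq:def}. Let $\max\{\Lambda_0,\Lambda\}<\lambda<0$, and choose $N,p,r,\rho,\eps_0$ for both parts of Lemma~\ref{lm:drift}. Put $w_j=|v_{jN}|$ before $\zeta_\rho$ and $w_j=0$ afterwards. Call $j$ \emph{intermediate} if $r\eps^2<w_j<\eps^2/r$. At all other indices,
\[
\E[w_{j+1}^p\mid\mathcal F_{s_{jN}}]\le e^{p\lambda N}w_j^p .
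\]
At intermediate indices the same bound holds with an extra constant factor $C_1\ge1$, by Proposition~\ref{pr:event}(a).

We show that there are few intermediate indices. Since $\Lambda_0<0$, there is $K$ with $\|M_{KN}\cdots M_1\|<2^{-1-1/p}r^2$. Apply Proposition~\ref{pr:event}(b) and the compactness argument of Lemma~\ref{lm:drift}. After decreasing $\rho$ and $\eps_0$, we find $c_1>0$ such that, at each intermediate $j$, the conditional probability of $w_{j+K}\le2^{-1/p}r\eps^2$ is at least $c_1$. From there $w^p$ is a supermartingale until $w$ exceeds $r\eps^2$, so this happens with probability at most $1/2$. The total number $\nu$ of intermediate indices thus satisfies
\[
\Pb(\nu>iK)\le(1-c_1/2)^i ,
\]
uniformly in $\eps$ and in the initial states.

Let $\nu_j$ count the intermediate indices less than $j$. Then $Q_j=w_j^pe^{-p\lambda Nj}C_1^{-\nu_j}$ is a supermartingale. For $0<\alpha<1$, H\"older's inequality gives
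\[
e^{-\alpha p\lambda Nj}\,\E w_j^{\alpha p}=\E\big[Q_j^\alpha C_1^{\alpha\nu_j}\big]\le w_0^{\alpha p}\big(\E\,C_1^{\alpha\nu/(1-\alpha)}\big)^{1-\alpha}.
\]
The last factor is bounded for small $\alpha$. This is \eqref{eq:def} with exponent $\alpha p$ at multiples of $N$. Proposition~\ref{pr:event}(a) covers the other indices.
\end{proof}

The condition can be verified with mode-dependent norms, in the manner of~\cite{BLC}.

\begin{cor}[infinitesimal test]
Let Assumptions~\ref{as:orbit} and~\ref{as:types} hold, with no impact. Give each mode a norm, and suppose that $\mu(D_xF)\le c_0$ along $\gamma$. Then $\gamma$ is contractive under weak noise if
\[
c_0T+\sum_{n=1}^k\log\|\Xi_n\|<0\qquad\text{and}\qquad c_0T+\sum_{n=1}^k\E\log\|Z_n\|<0 .
\]
In particular, $c_0<0$ and $\|\Xi_n\|\le1$ suffice if each event is a quiet reset or a switching event with the same norm on both sides.
\end{cor}

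\begin{proof}
By Coppel's inequality, the two expressions bound $k\Lambda_0$ and $k\Lambda$ from above. At a switching event $fD_xg=b(\Xi-I)$, so in a common norm $\|Z\|\le e^{-\ell b}e^{\ell b\|\Xi\|}\le1$.
\end{proof}

With noisy resets, the deterministic conditions do not suffice even in the Euclidean norm.

\begin{example}\label{ex:flip}
Take two alternating planar modes $j=1,2$, with
\[
dX=-\omega X\,dt+\eps\,dW,\qquad R(x)=-\kappa x,\qquad g_j(t,x)=x_j+\varphi(t-j).
\]
Here $\omega>0$ and $0<\kappa\le1$. The function $\varphi$ is smooth and $2$-periodic, is positive on $[-1,0)$, and satisfies $\varphi(0)=0>\varphi'(0)$. The orbit $\gamma\equiv0$ has one noisy reset per unit time. Since $f\equiv0$, we have $\Xi=-\kappa I$, and $\mu(D_xF)=-\omega$. Both infinitesimal conditions of~\cite{BLC} therefore hold near $\gamma$, and $\Lambda_0=\log\kappa-\omega$.

Here $S=-(1+\kappa)I$. By \eqref{eq:Z}, the matrix $Z_j$ keeps coordinate $j$ of a vector. It replaces the other coordinate by $(1+\kappa)\mathsf C$ times coordinate $j$ minus $\kappa$ times its old value, where $\mathsf C$ is a standard Cauchy variable. The successively updated coordinates thus satisfy
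\[
y_{n+1}=(1+\kappa)\mathsf C_ny_n-\kappa y_{n-1},
\]
which is Lloyd's exactly solvable model~\cite{Ll}. If $y_n/y_{n-1}$ is centered Cauchy with scale $s$, then $y_{n+1}/y_n$ is centered Cauchy with scale $1+\kappa+\kappa/s$. The stationary scale is
\[
s_*=\tfrac12\Big(1+\kappa+\sqrt{(1+\kappa)^2+4\kappa}\Big)>1,
\]
and at this scale $\E\log|y_{n+1}/y_n|=\log s_*$. The matrix $Z_2Z_1$ sends every line to a line with a nonatomic law, so no line is invariant. Hence
\[
\Lambda=\Lambda_-=\log s_*-\omega .
\]

The events are regular, since $Z$ is random and $\det Z=-\kappa$. For $\omega<\log s_*$, contraction fails and \eqref{eq:tight} holds. For the isometric reset $\kappa=1$, the threshold is $\omega=\log(1+\sqrt2)$. Letting $\kappa\to0$ with $\omega<\log s_*$ gives such examples with $\|\Xi\|\to0$ and $\Lambda_0\to-\infty$.
\end{example}

\section{Applications}\label{sec:app}

\subsection{Relay feedback with and without a latch}

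Consider the scalar plant $dX=(\omega X+w_j(t))\,dt+\eps\,dW$, where the mode $j$ changes when $X$ crosses a periodic threshold, as in pulse-width modulation. Resets are identities. Suppose that $f\ne0$ and $b^+>0$ at each event of $\gamma$. Then $\Xi_n=b_n^+/b_n$ and
\[
k\Lambda_0=\omega T+\sum_{n=1}^k\log(b_n^+/b_n).
\]
The timing of the events can thus stabilize an unstable plant, that is, one with $\omega>0$.

If the relay follows the sign of $g$, the events are switching events, and $\log Z_n=\ell_n(b_n^+-b_n)$. Therefore
\[
k\Lambda=\omega T+\sum_{n=1}^k(1-b_n/b_n^+)\le k\Lambda_0 ,
\]
and every linearly stable orbit is contractive under weak noise.

If the relay latches at the first crossing, the events are regular noisy resets with $S=0$. Then $Z_n=1$ and $k\Lambda=k\Lambda_-=\omega T$. The stabilizing effect of the events disappears, and for a linearly stable orbit with $\omega>0$ we obtain \eqref{eq:tight}. The two devices have the same noise-free trajectories near $\gamma$, so no test based on those trajectories can distinguish them.

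\subsection{Mechanical systems with impacts}

Consider a mechanical system with mass matrix $\mathsf M(q)$ and random force $\eps\mathsf B(q)\dot W$. Let it collide with a constraint of gradient $\mathsf A(q)$ according to Newton's law, with restitution $c_r>0$. The guard function depends only on position, so $a\equiv0$. The position block of $S$ vanishes, and its velocity block is
\[
-(1+c_r)\,\mathsf M^{-1}\mathsf A^\top(\mathsf A\mathsf M^{-1}\mathsf A^\top)^{-1}\mathsf A\mathsf M^{-1}\mathsf B .
\]
The collision is a quiet reset if $\mathsf A\mathsf M^{-1}\mathsf B\equiv0$ on the guard, and an impact if $\mathsf A\mathsf M^{-1}\mathsf B\ne0$. By Theorem~\ref{th:main}, one collision at which the noise accelerates the contact point rules out contraction under weak noise, whatever the damping.

\begin{cor}
Consider $\ddot q=\phi(t,q,\dot q)+\eps\dot W$ on $q\ge0$, with $\phi$ smooth and periodic in $t$, and with $\dot q^+=-c_r\dot q^-$ at $q=0$, where $c_r>0$. Let $\gamma$ be a linearly stable periodic motion with finitely many collisions per period, at least one, and none grazing. Suppose that for some flight the transition matrix has $\partial q(\mathrm{end})/\partial\dot q(\mathrm{start})\ne0$. Then \eqref{eq:tight} holds, and the bound in Theorem~\ref{th:scale}(b) holds for every $\lambda>0$.
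\end{cor}

\begin{proof}
Each collision is an impact. Its saltation matrix is lower triangular with both diagonal entries $-c_r$, so it is regular. A nonzero variation with zero position component at the collision that starts the given flight leaves that collision with zero position component and nonzero velocity component. It has nonzero position component at the next collision. Hence the impacts are observable.
\end{proof}

For a ball on a vibrating table, $q$ is the height above the table and $\phi$ depends only on $t$. The derivative in the corollary is then the flight time, so the condition always holds.

\section{Necessity}\label{sec:nec}

\begin{proof}[Proof of necessity in Theorem~\ref{th:main}]
Suppose that \eqref{eq:def} holds. By Proposition~\ref{pr:track}(a), the restriction to $\{\zeta_\rho>s_n\}$ does not affect limits in law along approaching sequences.

If event $n$ is an impact, choose $u$ with $D_xg\,\Phi_n^-u\ne0$, and start at $s_{n-1}$ with difference $\eps^3u$. By Proposition~\ref{pr:event}(c), $|v_n|/|v_{n-1}|\to\infty$ in probability, which contradicts \eqref{eq:def}. So there is no impact.

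Now start at $s_0$ with difference $\eps u$ or $\eps^3u$, where $|u|=1$. Remark~\ref{rm:iter} and Fatou's lemma give, respectively,
\[
|M_n\cdots M_1u|^p\le Ce^{p\lambda n},\qquad \E|A_n\cdots A_1u|^p\le Ce^{p\lambda n}.
\]
Summing over a basis and applying Jensen's inequality yields $\Lambda_0\le\lambda$ and $\Lambda\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scale}(b)]
We first find a multiple $N$ of $k$ and $p<p_0$ such that
\begin{equation}\label{eq:neg}
\limsup\E_{\rho_0}|v_N/d|^{-p}<e^{-p\lambda N}
\end{equation}
along every approaching sequence with $|u|=1$ and $d/\eps^2\to0$. The variables $|v_N/d|^{-p}$, restricted to $\{\zeta>s_N\}$, are uniformly integrable by Proposition~\ref{pr:event}(d).

In case (i), choose $N$ with $\min_{|u|=1}\E\log|A_N\cdots A_1u|>\lambda N$. The matrices $A_n$ and their inverses have small moments; for noisy resets this was shown in Step 4. Hence, uniformly in $u$,
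\[
\E|A_N\cdots A_1u|^{-p}\le1-p\,\E\log|A_N\cdots A_1u|+Cp^2 .
\]
For small $p$, Remark~\ref{rm:iter} gives \eqref{eq:neg}.

In case (ii), let $\mathcal N_l$ be the subspace of vectors at time $s_l$ whose noise-free linearized continuation is annihilated by $D_xg$ at every impact among events $l+1,\dots,N$. By observability and finite dimension, we can choose $N$ with $\mathcal N_0=\{0\}$. We claim that $|v_N|/d\to\infty$ in probability along every approaching sequence that starts at $s_l$, has $d/\eps^2\to0$, and has direction $u\notin\mathcal N_l$.

The claim is vacuous for $l=N$. Assume it for $l+1$, and let $u\notin\mathcal N_l$. Either event $l+1$ is an impact with $D_xg\,\Phi^-_{l+1}u\ne0$, or $M_{l+1}u\notin\mathcal N_{l+1}$. In both cases Proposition~\ref{pr:event}(c) shows that vague limits of the laws of $v_{l+1}/d$ give no mass to $\mathcal N_{l+1}$. The induction hypothesis applies to the mass at all other finite points. For the mass escaping to infinity, Proposition~\ref{pr:event}(d) gives
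\[
\Pb\big(|v_N|\le Kd,\ \zeta>s_N\mid\mathcal F_{s_{l+1}}\big)\le C(Kd/|v_{l+1}|)^p ,
\]
which tends to zero. This proves the claim. For $l=0$ it shows that the limit in \eqref{eq:neg} is zero.

As in Lemma~\ref{lm:drift}, \eqref{eq:neg} yields $r,\rho,\eps_0$ such that $\E_\rho|v_N|^{-p}\le e^{-p\lambda N}|v_0|^{-p}$ for $0<|v_0|\le r\eps^2$. For larger $|v_0|$, Proposition~\ref{pr:event}(d) gives the bound $C\eps^{-2p}$. Thus in all cases
\[
\E_\rho|v_N|^{-p}\le e^{-p\lambda N}|v_0|^{-p}+C\eps^{-2p}.
\]
Iteration proves the moment bound. Finally, \eqref{eq:tight} follows from the two moment bounds, Markov's inequality, and Proposition~\ref{pr:track}(b).
\end{proof}

\section{Discussion}

\subsection{Scope}

The results are local to a periodic orbit. They hold until exit from a tube, which for a stable orbit takes an exponentially long time. Unlike the deterministic theorem of~\cite{BLC}, they do not cover simultaneous events. Grazing, sliding and Zeno behavior are also excluded. Theorem~\ref{th:main} needs no invertibility or irreducibility, whereas the lower bound in Theorem~\ref{th:scale} needs the stated nondegeneracy conditions. In particular, when $\Lambda_-\le0\le\Lambda$ we prove that \eqref{eq:def} fails, but we do not determine the long-time size of the separation.

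\subsection{Uses of the saltation matrix under noise}

Fluctuations about the nominal orbit have size $\eps$, which is much larger than $\eps^2$. Our results therefore do not conflict with the use of $\Xi$ to propagate covariances. They concern comparisons made with the same realization of the noise, such as synchronization by a common input and pathwise sensitivity to initial conditions. For these, Proposition~\ref{pr:event} shows that the limits of small noise and small separation do not commute in general.

\section{Conclusion}

Near a periodic orbit with isolated transverse events, a noisy hybrid system has one linearization above the scale $\eps^2$ and a different event law below it. For the four event types considered here, contraction under weak noise holds exactly when there is no impact and both laws contract. The second law is explicit, and it can be tested with the same mode-dependent norms as the first.

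\end{document}
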